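# Universal Learning Curves of Nonregular Machines under Entropic Loss

Claude

*Autonomous unpublished manuscript*

**For a regular stochastic machine trained by maximum likelihood on $t$ examples, Amari and Murata showed that the entropic generalization and training errors are $H_0\pm m^*/(2t)$. We extend this law to machines with bounded inputs and weights that need be neither identifiable nor differentiable. For a Lipschitz machine, both curves are expressed through a single function $m^*(t)$, with a remainder smaller than $1/t$ by a power of $t$. For a subanalytic machine, $m^*(t)/\log t$ converges. For a class of faithful machines that includes rectified linear networks of every depth, at every true parameter, the errors are $H_0\pm\{\mu+o(1)\}N(t)/(2t)$, where $N(t)$ is $1$, $\log\log t$, or $\log t$. All three rates occur, and no other is possible in this class.**

## 1 Introduction

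A learning curve records the error of a trained machine as a function of the number $t$ of examples. Amari and Murata (1993) found that, under the entropic loss, the generalization and training errors approach their limit $H_0$ from opposite sides at the same distance $m^*/(2t)$. Their theorem requires a unique optimal parameter and a smooth, nondegenerate loss. A network with surplus units violates these conditions, and a network of rectified linear (ReLU) units is not even differentiable.

Three lines of research go beyond the regular case. The first represents the limit of the likelihood ratio by a Gaussian field (Dacunha-Castelle and Gassiat 1997; Rynkiewicz 2013). It requires the normalized scores to form a Donsker class. Amari *et al.* (2006) used Gaussian fields to obtain the symmetry of the two errors in particular singular models.

The second studies cases in which the likelihood ratio diverges. It grows as $\log\log t$ in a normal mixture (Hartigan 1985; Liu and Shao 2004). Hagiwara (2002) bounded the errors of networks fitted to pure noise, and Fukumizu (2003) proved a lower bound of order $\log t$ for the likelihood ratio of networks with two surplus units.

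The third is algebraic. Watanabe (2009, Chapter 6) proved the law $H_0\pm\mathrm{const}/t$ for maximum likelihood in singular models that are analytic on a compact parameter set. This is the closest general theorem known to us. Analyticity is also assumed in the recent complexity bounds of Muta and Imaizumi (2026).

We take a different route. The likelihood is compared with a Gaussian field at each finite $t$, and the maximum of that field is studied by tame geometry. This leads to an effective dimension $m^*(t)$ that depends on $t$. Under the conditions of Section 2, our results are as follows.

**Theorem.** *Convergence Theorem for Lipschitz Machines. For some $\alpha>0$,*

$$
\langle e(t)\rangle_{\rm gen}=H_0+\frac{m^*(t)}{2t}-\frac{dm^*}{dt}+O(t^{-1-\alpha}),\qquad
\langle e(t)\rangle_{\rm train}=H_0-\frac{m^*(t)}{2t}+O(t^{-1-\alpha}).
$$

**Theorem.** *Universal Convergence Theorem. For a subanalytic machine there is $\mu\ge0$ such that*

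$$
\langle e(t)\rangle_{\rm gen}=H_0+\{\mu+o(1)\}\frac{N(t)}{2t},\qquad
\langle e(t)\rangle_{\rm train}=H_0-\{\mu+o(1)\}\frac{N(t)}{2t}
\tag{1.1}
$$

*with $N(t)=\log t$. For a faithful ReLU network, (1.1) holds with $\mu>0$ for exactly one of $N(t)=1,\ \log\log t,\ \log t$.*

The first and third approaches above apply when the likelihood ratio stays bounded. The second treats particular models and, for networks, gives bounds. Equation 1.1 covers the bounded and divergent regimes together. It shows that the leading coefficient exists and is the same for both errors, whatever the architecture. We do assume bounded inputs, which Watanabe's theorem does not require.

Several devices in the proofs are borrowed. The Gaussian approximation by a smoothed maximum follows Chatterjee (2005b) and Chernozhukov *et al.* (2016). Recovering an energy from a convex free energy is standard in statistical mechanics. The constraints on subsets in Lemma 4 are modeled on nonhierarchical random energy models (Bolthausen and Kistler 2006) and spread measures (Frankston *et al.* 2021). Combining a second moment bound with concentration goes back to Frieze (1990).

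## 2 Stochastic Machines without Regularity

The input $x$ lies in a compact set $\Omega\subset\mathbf R^n$ and the parameter $w$ in a compact set $W\subset\mathbf R^m$. The output $y=\pm1$ has probability

$$
p(y\mid x,w)=\frac1{1+e^{-yf(x,w)}}.
$$

The examples $z_i=(x_i,y_i)$ are independent with distribution $P$, and $\|\cdot\|$ is the norm of $L^2(P)$. Let $w_0$ be any minimizer of $E[-\log p(y\mid x,w)]$, and let $H_0$ be the minimum. Write $f_w=f(\cdot,w)$ and

$$
g_w(z)=\log\frac{p(y\mid x,w_0)}{p(y\mid x,w)},\qquad K(w)=E[g_w].
$$

The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such factors. We assume throughout:

- **(A)** $f$ is Lipschitz on $\Omega\times W$.
- **(B)** Every ball with center in $\Omega$ and radius $r\le1$ has input probability at least $cr^n$.
- **(C)** $\|g_w\|^2\le CK(w)$ on $W$.

Since $f$ is bounded, $|g_w-g_{w'}|\asymp|f_w-f_{w'}|$ pointwise.

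The model is *faithful* if $p(y\mid x,w_0)$ is the true conditional distribution. In that case the divergence at a given $x$, as a function of the value of $f$, vanishes with its derivative at the true value. Its second derivative lies between positive constants. Hence

$$
K(w)\asymp\|g_w\|^2,\qquad |K(w)-K(w')|\le C(\|g_w\|+\|g_{w'}\|)\,\|g_w-g_{w'}\|,
\tag{2.1}
$$

so (C) is automatic. For unfaithful models, (C) is the usual condition of relatively finite variance. Without it the errors can be of order $t^{-2/3}$ (Watanabe 2010).

## 3 Generalization Error and Training Error in Terms of a Gaussian Field

Let $\hat w_t$ be any measurable maximizer of the likelihood over $W$. The two errors are

$$
\langle e(t)\rangle_{\rm gen}=H_0+E[K(\hat w_t)],\qquad
\langle e(t)\rangle_{\rm train}=H_0+\frac1tE\sum_{i=1}^t g_{\hat w_t}(z_i).
$$

Let $\mathcal G$ be the centered linear Gaussian process on $L^2(P)$ with $E[\mathcal G(h)^2]=\|h\|^2$. We take a continuous version of $w\mapsto\mathcal G(g_w)$. For real $t>0$, define the *effective dimension*

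$$
m^*(t)=2E\sup_{w\in W}\{\sqrt t\,\mathcal G(g_w)-tK(w)\}.
$$

**Theorem 1.** *Convergence Theorem for Lipschitz Machines. The function $m^*$ has a right derivative $\dot m^*$, and $0\le m^*(t)\le C\log t$ for large $t$. With $\alpha=1/(7n+14)$,*

$$
\langle e(t)\rangle_{\rm train}=H_0-\frac{m^*(t)}{2t}+O(t^{-1-\alpha}),
\tag{3.1}
$$

$$
\langle e(t)\rangle_{\rm gen}=H_0+\frac{m^*(t)}{2t}-\dot m^*(t)+O(t^{-1-\alpha}).
\tag{3.2}
$$

*For faithful models the remainders are uniform in the true parameter.*

Call the machine *regular* if $w_0$ is unique and interior, $f$ has bounded derivatives in $w$ up to third order near $w_0$, and the Hessian $K^*$ of $K$ at $w_0$ is positive definite. Let $G^*$ be the covariance of the score at $w_0$. We show in the Appendix that then

$$
m^*(t)\to{\rm tr}(K^{*-1}G^*),\qquad t\,\dot m^*(t)\to0.
\tag{3.3}
$$

This recovers both the faithful and the unfaithful law of Amari and Murata.

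In general $m^*(t)$ can oscillate. Take $f(x,w)=w$ on $W=\{0\}\cup\{2^{-j^2}:j\ge1\}$, with true parameter $0$. Along the times at which $tK(2^{-j^2})=a^2/2$, it tends to $2E(a\zeta-a^2/2)_+$, where $\zeta$ is standard normal. This limit depends on $a$. A law with a fixed coefficient therefore needs some further structure.

## 4 Learning Curves for Subanalytic Machines

We use "subanalytic" to mean globally subanalytic. A machine is *subanalytic* if $\Omega$, $W$ and $f$ are subanalytic and $P$ has a subanalytic density. The condition on $f$ allows any finite composition of arithmetic operations, maxima, and analytic functions restricted to compact boxes. Thus ReLU, sigmoid, pooling and softmax units may be mixed freely.

**Theorem 2.** *Universal Convergence Theorem: Logarithmic Term. For every subanalytic machine, faithful or not, the limit $\mu=\lim m^*(t)/\log t$ exists, and (1.1) holds with $N(t)=\log t$.*

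To identify the leading term when this limit vanishes, we use one more condition.

- **(D)** $\|f_w-f_{w'}\|\asymp d(w,w')$ for some subanalytic function $d$.

It holds for analytic $f$, because the squared distance is then analytic. The next section shows that it holds for ReLU networks.

Let $\nu(\rho,\eta)$ be the least number of balls of radius $\eta\rho$ that cover $\{f_w:\|f_w-f_{w_0}\|\le\rho\}$. Put

$$
N(t)=
\begin{cases}
1&\text{if }\nu(\rho,\eta)\text{ is bounded as }\rho\to0,\text{ for every }\eta>0,\\
\log t&\text{if }\nu(\rho,\eta)\ge\rho^{-c}\text{ for some }\eta,c>0\text{ and all small }\rho,\\
\log\log t&\text{otherwise.}
\end{cases}
\tag{4.1}
$$

**Theorem 3.** *Universal Convergence Theorem: The Three Rates. For every faithful subanalytic machine satisfying (D), the limit $\mu=\lim m^*(t)/N(t)$ exists and is finite, and (1.1) holds. If $K$ takes arbitrarily small positive values, then $\mu>0$ and*

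$$
\frac{\langle e(t)\rangle_{\rm gen}-H_0}{H_0-\langle e(t)\rangle_{\rm train}}\longrightarrow1.
$$

## 5 Networks of Rectified Linear Units

**Theorem 4.** *Let $f$ be a feedforward ReLU network of any depth and widths, with a linear output unit and weights in a box with nonempty interior. Let $\Omega$ be a convex semialgebraic body, with a subanalytic input density lying between positive constants. Then Theorem 3 applies, with $\mu>0$, at every true parameter.*

*In particular, let $f=a(v\cdot x-b)_+$ with all weights in $[-1,1]$, let the input be uniform on the unit ball, and let the true function be zero. Then*

$$
m^*(t)\sim2\log\log t\quad(n=1),\qquad
m^*(t)\sim\frac{2(n-1)}{n+5}\log t\quad(n\ge2).
$$

A network without hidden units is regular, so all three rates occur.

A few surplus units force the logarithmic rate at any depth. Suppose that the box contains the origin in its interior, and that the true network leaves unused three units of the first hidden layer and one unit of each later hidden layer. These can add to $f_{w_0}$ a triangular ridge, with width and height of order $\sigma$, at any of $c/\sigma$ disjoint positions. The ridge has norm of order $\sigma^{3/2}$. Hence $\nu(\rho,\eta)\ge c\rho^{-2/3}$ for small $\eta$, and $N(t)=\log t$.

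## Conclusions

The symmetry of the generalization and training errors does not depend on identifiability, smoothness, or the rate $1/t$. It holds for all the ReLU networks of Theorem 4, with the number of parameters replaced by $\mu$, $\mu\log\log t$, or $\mu\log t$. The gap between the errors is then asymptotic to $\mu N(t)/t$. In the last two cases no correction of the form $\mathrm{const}/t$, such as that of AIC (Akaike 1974), has the right order.

We have not obtained a closed formula for $\mu$ in general. It also remains open whether the ratio in Theorem 3 tends to one when (D) fails and the coefficient of Theorem 2 is zero.

## Appendix: Mathematical Proofs

We use three facts on Gaussian processes. For the first two see van der Vaart and Wellner (1996), and for the third see Vitale (2000) or Chatterjee (2005a).

- **(G1)** Suppose that $n(\eta)$ sets of diameter $\eta$ are needed to cover the index set of a centered process in its $L^2$ metric. The expected largest increment over distances at most $\delta$ is at most $C\int_0^\delta\sqrt{\log n(\eta)}\,d\eta$. The expected supremum is at least $c\eta\sqrt{\log n(\eta)}$.
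- **(G2)** If all variances are at most $v$, the supremum differs from its mean by more than $u$ with probability at most $2e^{-u^2/(2v)}$.
- **(G3)** Of two Gaussian vectors with equal means, the one whose increments all have the larger variance has the larger expected maximum.

**Lemma 1.** *Let $U_1,\dots,U_t$ be independent centered vectors in $\mathbf R^J$, whose coordinates are bounded by $b\le1$ and have variances at most $v$. Let $Y$ be centered Gaussian with the covariance of $\sum_iU_i$. For any constants $k_j$,*

$$
\Big|E\max_j\Big(\sum_iU_{ij}-k_j\Big)-E\max_j(Y_j-k_j)\Big|\le Cb^{1/3}(\log J+tv).
$$

*Proof.* We may assume $v\le b^2$. Put $\lambda=b^{-1/3}$ and $F(x)=\lambda^{-1}\log\sum_je^{\lambda(x_j-k_j)}$. This differs from the maximum by at most $\lambda^{-1}\log J$.

Let $\pi_j=\partial F/\partial x_j$. The third derivative of $\theta\mapsto F(x+\theta u)$ is $\lambda^2$ times the third central moment of $(u_j)$ under the weights $\pi_j(x+\theta u)$. Apply Jensen's inequality to the denominator of these weights. For $0\le\theta\le1$, this bounds the absolute value of the derivative by

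$$
8\lambda^2\sum_{j,l}\pi_j(x)\pi_l(x)|u_j|^3e^{\lambda(|u_j|+|u_l|)}.
$$

Since $\lambda b\le1$, the expectation is at most $C\lambda^2bv$, both for $u=U_i$ and for a Gaussian vector with the same covariance. Replace the $U_i$ by such Gaussian vectors one at a time. The Taylor terms up to second order cancel, and the remainders total at most $C\lambda^2btv$. ∎

**Lemma 2.** *Let $Y$ be a centered Gaussian vector with at most $t^C$ coordinates and variances at most $C\log t$. Let $0\le k_j\le C\log t$ and $\Psi(s)=E\max_j(Y_j-sk_j)$. For $0<h\le1/2$,*

$$
\Psi(1+h)+\Psi(1-h)-2\Psi(1)\le C(h^2\log^2t+t^{-1}).
$$

*Proof.* Let $d_{jl}$ be the standard deviation of $Y_j-Y_l$. Choose $\Lambda=C\sqrt{\log t}$ so that $|Y_j-Y_l|\le\Lambda d_{jl}/2$ for all pairs with probability at least $1-t^{-2}$. Put $\tilde k_j=\min_l(k_l+\Lambda d_{jl})$. Then $0\le\tilde k_j\le k_j$ and $|\tilde k_j-\tilde k_l|\le\Lambda d_{jl}$.

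On the above event, $Y_j-s\tilde k_j\le Y_l-sk_l$ for the minimizing $l$ and every $s\ge1/2$. Replacing $k$ by $\tilde k$ therefore changes $\Psi$ by $O(1/t)$ on $[1/2,3/2]$. Call the new function $\tilde\Psi$.

Let $\zeta$ be an independent standard normal variable. Jensen's inequality conditional on the sign of $\zeta$, followed by (G3), gives

$$
\begin{aligned}
\tfrac12\{\tilde\Psi(1+h)+\tilde\Psi(1-h)\}
&\le E\max_j\{Y_j-\tilde k_j+h\sqrt{\pi/2}\,\zeta\tilde k_j\}\\
&\le E\max_j\{(1+h^2\Lambda^2)Y_j-\tilde k_j\}\\
&\le\tilde\Psi(1)+h^2\Lambda^2E\max_jY_j.
\end{aligned}
$$

Finally, $E\max_jY_j\le C\log t$. ∎

**Proof of Theorem 1.** Put $X(w)=\sum_i\{K(w)-g_w(z_i)\}$ and $Y(w)=\sqrt t\,\mathcal G(g_w)$. For $1/2\le s\le3/2$, define the convex functions

$$
\Phi(s)=E\sup_W(X-stK),\qquad
\Psi(s)=E\sup_W(Y-stK)=\frac{m^*(s^2t)}{2s}.
\tag{A1}
$$

Convexity shows that $\dot m^*$ exists and that $-\Psi'(1+)=m^*(t)/2-t\dot m^*(t)$.

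Restrict the suprema to a $t^{-2}$-net of $W$ that contains $w_0$ and has at most $Ct^{2m}$ points. By (A) and (G1), this changes $\Phi$ and $\Psi$ by $O(1/t)$.

By (C) and Bernstein's inequality, $X(w)>tK(w)/2$ has probability at most $e^{-ctK(w)}$. The Cauchy–Schwarz inequality then gives

$$
E\{X(w)-tK(w)/2\}_+\le C\sqrt t\,e^{-ctK(w)},
$$

and the same holds for $Y$. Both objectives vanish at $w_0$. For a large constant $A$, deleting the points with $tK(w)>A\log t$ therefore costs a further $O(1/t)$. Call the remaining set $V$. In particular, $m^*(t)\le2E\max_VY+O(1/t)\le C\log t$.

If $|f_w-f_{w_0}|=b$ at some input, it is at least $b/2$ on a ball of radius $cb$. By (B), $b^{n+2}\le C\|g_w\|^2$. Hence

$$
\sup_z|g_w(z)|\le b_t:=C(t^{-1}\log t)^{1/(n+2)}\quad\text{whenever }tK(w)\le A\log t.
\tag{A2}
$$

The field $Y(w)-\sqrt tK(w)\mathcal G(1)$ has the covariance of $X$, and $\sqrt tK\le At^{-1/2}\log t$ on $V$. Lemma 1 now gives

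$$
\sup_s|\Phi(s)-\Psi(s)|\le Cb_t^{1/3}\log t.
\tag{A3}
$$

Since $\Phi(1)=t(H_0-\langle e(t)\rangle_{\rm train})$, this proves (3.1).

Let $\Gamma=tE[K(\hat w_t)]$. Evaluation at $\hat w_t$ shows that $\Phi(s)\ge\Phi(1)-(s-1)\Gamma$. Thus

$$
\frac{\Phi(1)-\Phi(1+h)}h\le\Gamma\le\frac{\Phi(1-h)-\Phi(1)}h.
$$

The same quotients for $\Psi$ enclose $-\Psi'(1+)$. By (A3) and Lemma 2,

$$
|\Gamma+\Psi'(1+)|\le C(h\log^2t+h^{-1}b_t^{1/3}\log t).
$$

Taking $h=b_t^{1/6}$ proves (3.2). In the faithful case none of the constants depends on $w_0$. ∎

We record a consequence. Let $N$ be $1$, $\log\log t$ or $\log t$, and suppose that $m^*(t)/N(t)\to\mu$. By (A1), $\Psi(s)/N\to\mu/(2s)$. Derivatives of convex functions converge wherever the limit is differentiable, so $-\Psi'(1+)/N\to\mu/2$. Therefore

$$
m^*(t)/N(t)\to\mu\quad\text{implies}\quad t\dot m^*(t)=o(N)\ \text{ and (1.1)}.
\tag{A4}
$$

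For a regular machine, $|w-w_0|^2\le Ct^{-1}\log t$ on $V$. Replacing $g_w$ by its linear term and $K$ by its quadratic term changes the expected maximum by $O(t^{-1/2}\log^{3/2}t)$. What remains is $E\max_u(u\cdot\zeta-u^TK^*u/2)$, where $\zeta$ is centered Gaussian with covariance $G^*$ and the points $u=\sqrt t(w-w_0)$ become dense in $\mathbf R^m$. Dominated convergence and (A4) give (3.3).

### Maxima of tame Gaussian fields

"Definable" will mean definable in the o-minimal structure $\mathbf R_{\rm an,exp}$, which is generated by the subanalytic sets and the exponential function. Both the definable and the subanalytic classes are closed under first-order definitions, including suprema. We need the following facts.

- **(T1)** Subsets of $\mathbf R$ in a definable family consist of a bounded number of points and intervals. Functions of one variable in a definable family are monotone on a bounded number of pieces, and so have limits. Points can be chosen definably from nonempty sets of a definable family. A subanalytic function of one variable is, near $0$ or $\infty$, either zero or asymptotic to a constant times a power (van den Dries and Miller 1996).
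- **(T2)** The integrals of a subanalytic family of integrable functions are definable in the parameters (Comte *et al.* 2000; Cluckers and Miller 2011, Theorem 1.3).
- **(T3)** A uniformly bounded definable family of functions is a VC-subgraph class (Laskowski 1992). For each $\eta>0$, its $\eta$-covering number in $L^2(\lambda)$ is therefore bounded independently of the probability measure $\lambda$ (van der Vaart and Wellner 1996, Theorem 2.6.7).

**Lemma 3.** *For a definable family of sets $\mathcal A\subset[0,1]^m$, there is a definable function ${\rm vol}^*$ of its parameters such that, for every $0<\eta<1$,*

$$
{\rm vol}^*(\mathcal A)\le{\rm vol}(\mathcal A)\le C_\eta\,{\rm vol}^*(\mathcal A)^{1-\eta}.
$$

*Proof.* For $\phi:[0,1]\to[0,1]$ in a definable family, let $\phi^*$ be the supremum of $\tau|J|$ over levels $\tau$ and intervals $J$ on which $\phi\ge\tau$. It is definable, and $\phi^*\le\int\phi$. By (T1),

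$$
|\{\phi\ge\tau\}|\le\min(1,C\phi^*/\tau)\le(C\phi^*/\tau)^{1-\eta}.
$$

Integration over $\tau$ gives $\int\phi\le C_\eta(\phi^*)^{1-\eta}$. Apply this operation to the indicator of $\mathcal A$, one coordinate at a time, and use Jensen's inequality. ∎

From now on the machine is subanalytic, and we rescale so that $W\subset[0,1]^m$. Given $N=N(t)$ and a constant $A$, put

$$
\rho_t^2=N/t,\qquad T_t=\{w:K(w)\le A\rho_t^2\},\qquad h_w=g_w/\rho_t,\qquad k_w=K(w)/\rho_t^2,
$$

$$
Q(w)=N^{-1/2}\mathcal G(h_w)-k_w=\{Y(w)-tK(w)\}/N.
$$

Both $\|h_w\|$ and $k_w$ are bounded on $T_t$.

**Lemma 4.** *Let $N(t)\to\infty$ be definable. Suppose that:*

1. *for $0<\eta\le1/3$, the set $\{h_w:w\in T_t\}$ is covered by $(e^N/\eta)^C$ balls of radius $\eta$;*
2. *for each $\eta>0$ there are $\gamma>0$ and a definable family of maps $\Theta_t:[0,1]^m\to T_t$ such that, for large $t$ and all $w\in T_t$,*

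$$
{\rm vol}\{u:\|h_{\Theta_t(u)}-h_w\|+|k_{\Theta_t(u)}-k_w|\le\eta\}\ge e^{-\gamma N}.
$$

*Then $E\sup_{T_t}Q$ converges to a finite limit.*

*Proof.* We sort the ways in which $Q(w)$ can be large into finitely many types. Each type is shown to be either nearly attainable for all large $t$ or negligible for all large $t$.

The expectation is bounded by the first hypothesis and (G1). Fix $0<\epsilon<1$. By (G1) and (G2), the increments of $N^{-1/2}\mathcal G(h_w)$ over distances at most $\eta$ are at most $C\eta$, with probability tending to one. Take $\eta$ small, and let $\pi$ be the image of volume under the corresponding $\Theta_t$. With probability tending to one,

$$
\pi\{w:Q(w)\ge\sup Q-\epsilon\}\ge e^{-\gamma N}.
\tag{A5}
$$

Let $\pi^*$ be the definable approximation to $\pi$ from Lemma 3. Put $\delta=\epsilon^2$ and $D=4(\gamma+1)/\epsilon$. Let $\sigma>0$ be sufficiently small in terms of $\delta,D,\gamma$. The constants $C,C_1$ below do not depend on these choices. We use jointly measurable versions of the Gaussian variables, so that linear identities hold almost surely for $\pi$-almost every $w$.

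*Step 1: Cells.* Define

$$
R(w,w')=\{z:\sigma|g_w(z)|\le|g_{w'}(z)|\}.
$$

Apply (T3) to the measure proportional to $g_w^2\,dP$. There is an $l$, independent of $w$, and there are $w_1,\dots,w_l$ such that every $w'$ satisfies

$$
\|g_w(1_{R(w,w')}-1_{R(w,w_i)})\|\le\sigma\|g_w\|\quad\text{for some }i.
$$

This is trivial if $\|g_w\|=0$. By (T1) and (T2), the $w_i$ may be taken definable in $w$.

The sets $R(w,w_i)$ cut the sample space into $q=2^l$ cells $Z_p(w)$, some possibly empty. For $S\subset\{1,\dots,q\}$, let $Z_S(w)$ be the union of the cells indexed by $S$, and put

$$
\mathcal N_S(w)=\{w'\in T_t:\|g_w(1_{R(w,w')}-1_{Z_S(w)})\|\le\sigma\|g_w\|\}.
$$

For each $w$, these sets cover $T_t$. They are definable, as are the numbers $a_p(w)=\|h_w1_{Z_p(w)}\|^2$.

*Step 2: Types.* A *type* consists of numbers $\psi_p\in[0,D]$, $\bar a_p$ and $\bar k$ from a fixed finite grid. Its *base* is the set of $w\in T_t$ for which $a_p(w)$ and $k_w$ round down to $\bar a_p$ and $\bar k$. Put

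$$
v_{w,S}=\sum_{p\in S}\psi_ph_w1_{Z_p(w)},\qquad
I_S=\frac12\sum_{p\in S}\psi_p^2\bar a_p,\qquad
{\rm val}=\sum_p\psi_p\bar a_p-\bar k.
$$

The index $S$ is omitted when it contains all cells. Choose the mesh so small that its product with $\|h_w\|^2$ is at most $\delta$ and that, on each base,

$$
\Big|\tfrac12\|v_{w,S}\|^2-I_S\Big|\le\delta,\qquad
\Big|\sum_p\psi_pa_p(w)-k_w-{\rm val}\Big|\le\delta.
$$

Let $E_w^+$ be the event that

$$
\mathcal G(h_w1_{Z_p(w)})\ge\sqrt N\,\psi_pa_p(w)
$$

for every $p$. Let $E_w$ require this only when $\psi_p>0$. On $E_w^+$ we have $Q(w)\ge{\rm val}-\delta$. On $E_w$ we have $\mathcal G(v_{w,S})\ge\sqrt N\|v_{w,S}\|^2$ for every $S$. Disjoint cells give independent variables, so for large $t$,

$$
\Pr(E_w^+)\ge e^{-N(I+2\delta)}.
\tag{A6}
$$

*Step 3: Two properties of the cells.* We use the bound

$$
\Pr\{\mathcal G(v)\ge\sqrt N u\}\le e^{-N(u-\|v\|^2/2)}.
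\tag{A7}
$$

Let $w,w'$ lie in the base, with $w'\in\mathcal N_S(w)$. Outside $R(w,w')$ we have $|h_{w'}|\le\sigma|h_w|$. Hence the inner product of $v_{w'}$ and $v_{w,S^c}$ is at most $CD^2\sigma\le\delta$. Applying (A7) to their sum gives

$$
\Pr(E_w\cap E_{w'})\le e^{-N(2I-I_S-3\delta)}.
\tag{A8}
$$

Next fix $w'$, and let $w$ vary subject to $w'\in\mathcal N_S(w)$. The vector $v_{w,S}$ is within $CD\sigma$ of $v_w1_{R(w,w')}$. The latter equals $h_{w'}\phi$, where $\phi$ belongs to a definable family bounded by $D/\sigma$. Apply (T3) to the measure proportional to $g_{w'}^2\,dP$. We obtain a number $n_0$, independent of $t$ and $w'$, such that

$$
\{v_{w,S}:w'\in\mathcal N_S(w)\}\ \text{ is covered by }n_0\text{ sets of diameter at most }C_1D\sigma.
\tag{A9}
$$

*Step 4: Rich and poor types.* For a definable family $\mathcal A=\mathcal A_t$, Lemma 3 and (T1) show that

$$
\beta(\mathcal A)=\lim_{t\to\infty}-N^{-1}\log\pi(\mathcal A)
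$$

exists in $[0,\infty]$. Start with $\mathcal A$ equal to the base of a type. If $\beta=\beta(\mathcal A)>\gamma$, stop and call the type *poor*. Otherwise call $w\in\mathcal A$ *heavy for $S$* if

$$
\pi^*(\mathcal A\cap\mathcal N_S(w))\ge e^{-N(\beta+I_S-6\delta)}.
$$

Remove all heavy points, leaving a definable family $\mathcal A'$. If $\beta(\mathcal A')\le\beta+\delta$, stop and call the type *rich*. Otherwise repeat with $\mathcal A'$.

Each repetition raises $\beta$ by more than $\delta$, so the procedure ends. Its outcome does not depend on $t$.

*Step 5: Rich types give a lower bound.* Let $\pi'$ be $\pi$ conditioned on the final $\mathcal A'$. By Lemma 3, for large $t$, all $w\in\mathcal A'$ and all $S$,

$$
\pi'(\mathcal N_S(w))\le e^{-N(I_S-9\delta)}.
$$

Let $M=\int1_{E_w^+}\,d\pi'(w)$. Equations A6 and A8 give

$$
EM\ge e^{-N(I+2\delta)},\qquad EM^2\le2^qe^{-N(2I-12\delta)}.
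$$

Thus $\Pr(M>0)\ge(EM)^2/EM^2\ge e^{-17\delta N}$. When $M>0$, we have $\sup Q\ge{\rm val}-\delta$. The variances of $Q$ are at most $C/N$, so (G2) implies

$$
\liminf E\sup Q\ge{\rm val}-C\epsilon.
\tag{A10}
$$

*Step 6: Poor types are negligible.* We show that the points of a poor base at which $E_w$ occurs have $\pi$-measure $o(e^{-\gamma N})$ in probability. The final set is this small by definition. It remains to treat the points heavy for a given $S$ in a given round.

Choose a maximal family of them whose vectors $v_{w,S}$ are more than $C_1D\sigma$ apart. By (A9), each $w'$ belongs to at most $n_0$ of their sets $\mathcal N_S(w)$. Since $\pi(\mathcal A)\le e^{-N(\beta-\delta)}$, the family has at most $n_0e^{N(I_S-5\delta)}$ members.

Assign to each heavy $w$ a nearest member $\bar w$. If $E_w$ occurs, then

$$
\mathcal G(v_{\bar w,S})\ge\sqrt N(2I_S-3\delta)
\quad\text{or}\quad
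\mathcal G(v_{w,S}-v_{\bar w,S})\ge\sqrt N\delta.
$$

By (A7), the probability that the first event occurs for any member is at most $n_0e^{-\delta N}$. For each $w$, the second event has probability at most

$$
\exp\{-N\delta^2/(2C_1^2D^2\sigma^2)\}\le e^{-(\gamma+1)N},
$$

by the choice of $\sigma$. Fubini's theorem and Markov's inequality prove the assertion.

*Step 7: The upper bound.* Put $\psi_p^*=\mathcal G(h_w1_{Z_p(w)})/(\sqrt N a_p(w))$, or zero if $a_p(w)=0$. The variable $N\sum_p(\psi_p^*)^2a_p(w)$ is chi-square with at most $q$ degrees of freedom. Hence

$$
\sum_p(\psi_p^*)^2a_p(w)\le4(\gamma+1)
\tag{A11}
$$

fails with probability at most $2^{q/2}e^{-(\gamma+1)N}$. The set of $w$ where it fails has measure $o(e^{-\gamma N})$ in probability.

If (A11) holds, truncate each $\psi_p^*$ to $[0,D]$ and round down. This defines a type whose base contains $w$ and for which $E_w$ occurs. Truncation lowers $\sum_p\psi_p^*a_p(w)$ by at most $4(\gamma+1)/D=\epsilon$. Therefore $Q(w)\le{\rm val}+3\epsilon$.

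By Step 6, with probability tending to one, some point of the set in (A5) satisfies (A11) and receives a rich type. Let ${\rm val}^*$ be the largest value of a rich type. Then (G2) gives $\limsup E\sup Q\le{\rm val}^*+4\epsilon$. By (A10), the upper and lower limits differ by at most $C\epsilon$, and $\epsilon$ was arbitrary. ∎

**Proof of Theorem 2.** Take $N=\log t$ and the constant $A$ from the proof of Theorem 1. Since $V\subset T_t$, we have $m^*(t)/(2N)=E\sup_{T_t}Q+o(1)$.

The first hypothesis of Lemma 4 follows from (A). For the second, let $\Theta_t(u)$ be a definably chosen point of $T_t$ nearest to $u$. If $w\in T_t$ and $|u-w|\le t^{-2}$, then $|\Theta_t(u)-w|\le2t^{-2}$. Thus $\gamma=2m+1$ suffices. Apply Lemma 4 and (A4). ∎

### The three rates

Assume (D), and normalize $d\le1/3$. Put $W_\rho=\{w:d(w,w_0)\le\rho\}$. We may compute $\nu$ using $d$, since this changes its arguments only by constant factors. Below, $0<\rho,\eta\le1/3$.

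**Lemma 5.** *Exactly one of the following holds.*

- *(a) $\nu(\rho,\eta)\le\eta^{-C}$ for all $\rho,\eta$.*
- *(b) $\nu(\rho,\eta)\le\{\eta^{-1}\log(1/\rho)\}^C$ for all $\rho,\eta$, and $\nu(\rho,\eta_0)\ge c\log(1/\rho)$ for some $\eta_0$ and all small $\rho$.*
- *(c) $\nu(\rho,\eta_0)\ge\rho^{-c}$ for some $\eta_0$ and all small $\rho$.*

*In case (b), for each $\eta$ there is a definable family of maps $[0,1]^m\to W_\rho$ under which every ball of radius $\eta\rho$ centered in $W_\rho$ has a preimage of volume at least $c(\eta)\{\log(1/\rho)\}^{-m}$.*

*Proof.* We sample a point of $W_\rho$ one coordinate at a time. Fix $\rho$ and a prefix $(w_1,\dots,w_{i-1})$. Let $F(s)$ be the set of points of $W_\rho$ with this prefix and with $w_i=s$, and let $\Sigma=\{s:F(s)\ne\emptyset\}$.

For an interval $J\subset\Sigma$, let $\omega(J)$ be the supremum of the Hausdorff distances between its slices, measured by $d/\rho$. This is subanalytic in all the data. By (D), it is comparable to a diameter in a pseudometric.

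*Cutting $\Sigma$.* Take a $c\eta\rho$-net of $W_\rho$. For each net point, the set of $s$ for which $F(s)$ comes within $c\eta\rho$ of it has boundedly many components. Between consecutive endpoints of these components, the slices are close to the same net points. Consequently,

$$
C\nu(\rho,c\eta)\text{ points suffice to cut }\Sigma\text{ into intervals with }\omega\le\eta.
\tag{A12}
$$

*Oscillation over many scales.* For $J=\theta\pm[u',u'']\subset\Sigma$ with $0<u'<u''$, we claim that

$$
\omega(J)\le C_0\sup_{u'\le u\le u''}\omega\big(J\cap(\theta\pm[u/2,u])\big).
\tag{A13}
$$

The triangle inequality gives this with $C\{1+\log(u''/u')\}$ in place of $C_0$. The best constant over all data with $u''/u'\le L$ is a subanalytic function of $L$. It is $O(\log L)$, so it is bounded by (T1).

*Two counting functions.* The following suprema range over all coordinates and prefixes.

Let $b_1(\rho,\eta)$ be the supremum of $1$ and the numbers $b\ge1$ for which $\Sigma$ contains an interval whose closed subintervals of relative length $1/b$ all have $\omega>\eta$.

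Let $b_2(\rho,\eta)$ be the supremum of $2$ and the numbers $b\ge2$ for which there are $\theta$, $u'>0$ and a sign such that, for all $u\in[u',bu']$, the interval $\theta\pm[u/2,u]$ lies in $\Sigma$ and has $\omega>\eta/C_0$.

Both functions are subanalytic and nonincreasing in $\eta$. Each small interval in these definitions must contain a cut point from (A12), applied at level $\eta$ or $\eta/C_0$. Hence

$$
b_1+\log b_2\le C\nu(\rho,c\eta).
\tag{A14}
$$

*Sampling one coordinate.* Let $r(s)$ be the largest radius of an open interval centered at $s$ that lies in $\Sigma$ and has $\omega\le\eta$. By (A12), it vanishes at only finitely many points. Divide $\Sigma$ into boundedly many points and open intervals on which $r$ is positive and monotone. Halve each interval.

On a half, write $s=\theta\pm u$, where $\theta$ is its outer endpoint. There is an interval of length $u$ adjacent to $s$ on which $r\le r(s)$. Its subintervals of length $3r(s)$ have $\omega>\eta$. Therefore $r(s)\ge u/(3b_1)$.

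Divide each half further into boundedly many points and intervals, according to whether $\omega(\theta\pm[u/2,u])>\eta/C_0$. An interval where this fails has $\omega\le\eta$ by (A13). On an interval where it holds, $u$ varies by a factor of at most $b_2$.

Now pick one of all these pieces uniformly. If it is a point or an interval of the first kind, take its midpoint. Otherwise choose $\log u$ uniformly on it. For every $s\in\Sigma$, the sampled slice is within Hausdorff distance $\eta\rho$ of $F(s)$ with probability at least $c/(b_1\log b_2)$. The sample is a definable function of one uniform variable.

*Sampling all coordinates.* Repeat this for $i=1,\dots,m$. Given a target in $W_\rho$, each successful step lets us move it by at most $2\eta\rho$ into the sampled slice. The final point is thus within $C\eta\rho$ of the original target with probability at least $(Cb_1\log b_2)^{-m}$. Counting disjoint balls gives

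$$
\nu(\rho,C\eta)\le(Cb_1\log b_2)^m.
\tag{A15}
$$

*The alternatives.* By (A14), $b_1$ and $b_2$ are bounded when $\rho$ and $\eta$ stay away from zero. By (T1), both are at most $(\rho\eta)^{-C}$.

If $b_j(\cdot,\eta)$ is unbounded for some $\eta$, it grows as a power of $1/\rho$. Otherwise $\sup_\rho b_j$ is a finite monotone subanalytic function of $\eta$, and so is at most $\eta^{-C}$.

If $b_1$ is unbounded for some $\eta$, (A14) gives (c). If only $b_2$ is, (A14) and (A15) give (b), and the sampling procedure gives the required maps. If neither is, (A15) gives (a). ∎

**Proof of Theorem 3.** Cases (a), (b) and (c) correspond in (4.1) to $N=1$, $\log\log t$ and $\log t$. In each case,

$$
\log\nu(\rho,\eta)\le C\{N+\log(1/\eta)\}\qquad(\rho\ge t^{-1/2}).
$$

For (c), this follows from (A).

By (2.1) and (G1), the expected supremum of $Y$ on $\{2^j<tK\le2^{j+1}\}$ is at most $C\sqrt{2^jN}$. Its variances there are at most $C2^j$. Apply (G2) and sum over these shells. For large $A$,

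$$
\tfrac12m^*(t)=N\,E\sup_{T_t}Q+O(e^{-cAN}).
\tag{A16}
$$

In case (c), convergence is Theorem 2.

In case (b), the first hypothesis of Lemma 4 holds. For the second, take the map of Lemma 5 into $W_{C\rho_t}\supset T_t$. Compose it with a definable choice of a point of $T_t$ nearest in the distance $\|g_w-g_{w'}\|$. By (2.1), $|k_w-k_{w'}|\le C\|h_w-h_{w'}\|$ on $T_t$. Lemma 4 therefore applies with $\gamma=m+1$.

In case (a), fix $A$. Let $M_l(t)$ be the supremum of $E\max_{i\le l}Q(w_i)$ over all $l$-tuples in $T_t$. The expected maximum is a continuous function of the Gram matrix of the $h_{w_i}$ and of the numbers $k_{w_i}$. These data range over a uniformly bounded definable family of sets. Approximating the continuous function uniformly by polynomials and using (T1), we see that $M_l(t)$ converges as $t\to\infty$.

By (a), (2.1) and (G1), $M_l(t)\to E\sup_{T_t}Q$ as $l\to\infty$, uniformly in large $t$. So $E\sup_{T_t}Q$ converges as well. Letting $A\to\infty$ in (A16) shows that $m^*(t)$ has a finite limit.

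Equation 1.1 now follows from (A4). It remains to prove positivity. In cases (b) and (c), apply the lower bound in (G1) to $W_\rho$ with $\rho^2=\epsilon N/t$. This gives

$$
\tfrac12m^*(t)\ge(c\sqrt\epsilon-C\epsilon)N,
$$

and the coefficient is positive for small $\epsilon$. In case (a), the range of $K$ is definable. If it contains arbitrarily small positive numbers, it contains $1/t$ for all large $t$. Comparing such a point with $w_0$ gives $m^*(t)\ge2E(c\zeta-1)_+>0$, with $\zeta$ standard normal. ∎

**Proof of Theorem 4.** The network is Lipschitz and semialgebraic, and (B) holds on a convex body.

Fixing the activation patterns at $w$ and $w'$ divides $\Omega$ into boundedly many convex cells, which are semialgebraic in $(w,w')$. On each cell $Z$, the difference $f_w-f_{w'}$ is an affine function $\ell$. By John's theorem, an affine map places any cell of positive volume between concentric balls of radii $1$ and $n$. It follows that

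$$
\int_Z\ell^2\,dx\asymp\big(\sup_Z\ell^2\big)\cdot\sup\{{\rm vol}(\Delta):\Delta\subset Z\text{ a simplex}\}.
$$

The right side is semialgebraic, and summing over cells proves (D). Since $W$ is connected and $K$ is continuous and not identically zero, $K$ takes arbitrarily small positive values.

For the single unit, put $(\kappa,N)=(1,\log\log t)$ if $n=1$, and $(\kappa,N)=((n-1)/(n+5),\log t)$ otherwise. By (A2) and $E[e^{-g_w}]=1$,

$$
\|g_w\|^2=\{2+o(1)\}K(w)\quad\text{uniformly on }T_t.
\tag{A17}
$$

Every function in the model is affine or a bounded multiple of

$$
\phi_{u,\sigma}(x)=(u\cdot x-1+\sigma)_+,\qquad|u|=1,\quad0<\sigma<2,
$$

and $\|\phi_{u,\sigma}\|\asymp\sigma^{(n+5)/4}$.

For the lower bound with $n\ge2$, choose $\sigma$ by $t\sigma^{(n+5)/2}=\log^2t$. There are $c\sigma^{-(n-1)/2}=e^{(\kappa+o(1))N}$ such functions with disjoint supports. For $n=1$, fix a large $L$ and take all $\sigma=L^{-j}\ge t^{-1/4}$. This gives $e^{(1+o(1))N}$ functions.

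In either case, multipliers tending to zero make $t\|g_w\|^2=2\kappa N$. The correlations of the corresponding $Y(w)$ are zero for $n\ge2$ and at most $CL^{-1/2}$ for $n=1$. The expected maximum of $J$ independent standard normal variables is asymptotic to $\sqrt{2\log J}$. Using (G3) and (A17), and letting $L\to\infty$, we get

$$
\liminf\frac{m^*(t)}{2N}\ge2\kappa-\kappa=\kappa.
$$

For the upper bound, note that $|x-u|\le\sqrt{2\sigma}$ on the support of $\phi_{u,\sigma}$. Changing $u$ by $c\eta\sqrt\sigma$ and $\sigma$ by $c\eta\sigma$ therefore changes the function by at most $\eta$ times its norm. Functions with $\sigma^{(n+5)/4}\le c\eta\rho$ are within $\eta\rho$ of zero. Summing over dyadic ranges of $\sigma$ gives

$$
\nu(\rho,\eta)\le
\begin{cases}
C(\eta)\log(1/\rho)&(n=1),\\
C(\eta)\rho^{-2(n-1)/(n+5)}&(n\ge2).
\end{cases}
$$

Together with the lower bound, this shows that $N$ is the rate in (4.1).

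The set $\{h_w:w\in T_t\}$ thus has an $\eta$-net with at most $e^{(\kappa+o(1))N}$ points. On this net, (A17) gives

$$
E\max(Y-tK)\le\log\sum Ee^{Y-tK}\le\{\kappa+o(1)\}N.
$$

By Lemma 5, (G1) and (2.1), passing from the net to $T_t$ adds at most $\{C\eta+o(1)\}N$. Use (A16) and let $\eta\to0$. This gives $\mu=2\kappa$. ∎
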